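# Compressing Support Vector Machines to Nearly Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a support vector machine with $n$ feature vectors of length $m$ whose optimal solution has $s$ non-zero entries. We show that a solution within $\delta$ of the optimal value can be reconstructed from a random projection of the feature vectors to $O(s\log(em/s)+\kappa^2/\delta^2)$ dimensions. Here $\kappa$ is the mean squared length of the feature vectors divided by the regularization parameter. The data are read once and may have any rank. Giesen, Laue and Müller claimed that the product $(s\log m)/\delta^2$ suffices, with a reconstruction that we show to fail. For fixed $\kappa$ and large $m$, a sharper form of our bound is optimal among all oblivious linear compressions up to a factor $\log(1/\delta)$. It is optimal up to a constant once $s\log(em/s)\ge(\kappa/\delta)^3$. This reconstruction searches over supports, so we also give one by convex programming. The latter only needs some sparse vector to be nearly optimal, and under that assumption its dimension is optimal in all parameters.

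## 1 Introduction

**Set up.** Let $\Phi\in\mathbb R^{n\times m}$ have the feature vectors $\Phi_1,\dots,\Phi_n$ as rows, and let $y\in\{-1,1\}^n$ be their labels. For $c>0$, the support vector machine minimizes

$$F(w)=L(\Phi w,y)+c\|w\|^2,\qquad L(\Phi w,y)=\frac1n\sum_{i=1}^n\big(1-y_i\langle\Phi_i,w\rangle\big)_+ .$$

We write $w^*$ for the minimizer and $F^*$ for the minimum. For $\delta\in(0,1)$, a *$\delta$-solution* is a vector $w\in\mathbb R^m$ with $F(w)\le F^*+\delta$. Given a sparsity $s$ and a bound $R^2\ge\max\{c,\frac1n\sum_i\|\Phi_i\|^2\}$, we put

$$k=s\log(em/s),\qquad \kappa=R^2/c .$$

A *compression scheme of dimension $\ell$* draws a matrix $\Lambda\in\mathbb R^{\ell\times m}$ independently of the data and keeps only $\Lambda$, $y$ and $\bar\Phi=\Phi\Lambda^T$. This takes one pass over the data and $O((n+m)\ell)$ memory. From what it has kept, the scheme must reconstruct a $\delta$-solution. We ask how small $\ell$ can be.

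Unmarked norms are Euclidean or spectral, and logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. The constants in $O$, $\Omega$ and $\Theta$ are absolute as well.

**Contributions.** The main theorem of Giesen, Laue and Müller [8, Theorem 5] asserts that dimension $O((s\log m)/\delta^2)$ suffices if $w^*$ is $s$-sparse. Their reconstruction applies $\Lambda^T$ to the solution of the compressed machine. This does not work (Proposition 1), and our lower bounds show that no reconstruction can avoid a dependence on $\kappa$.

With a different reconstruction, however, the costs of sparsity and accuracy add instead of multiplying. We prove in Theorem 5 that

$$\ell=O\left(s+\frac{\kappa^2}{\delta^2}+\frac{k}{\log(2+k\delta^2/\kappa^2)}\right)\tag{1}$$

suffices. This is $O(k+\kappa^2/\delta^2)$ and does not depend on $n$. For large $k$ it is even smaller than the order $k$ at which Gaussian matrices acquire the restricted isometry property.

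The reconstruction behind (1) solves one convex program for each support. In Theorem 8 we use only two convex programs in total and obtain

$$\ell=O\big(k+\kappa/\delta^2+\kappa k^{2/3}/\delta^{4/3}\big).\tag{2}$$

If we assume merely that some $s$-sparse vector is a $\delta/8$-solution, the same method works with

$$\ell=O\big(\kappa k/\delta+\kappa/\delta^2\big).\tag{3}$$

For fixed $\kappa$, each of the three bounds saves a factor of order at least $\min\{k,1/\delta\}$ over $k/\delta^2$.

Theorem 14 gives lower bounds for all compression schemes when $m$ is polynomially large in $s\kappa/\delta$. It shows that (3) is optimal up to a constant. The bound (1) is optimal up to a constant if $k\ge(\kappa/\delta)^3$, and up to a factor $O(\kappa\log(\kappa/\delta))$ otherwise.

**Related work.** Calderbank, Jafarpour and Schapire [2] analyze compressed support vector machines for sparse data, and Paul et al. [15] do so for data of low rank. In both papers the classifier stays in the compressed space.

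Zhang et al. [20] observed that the vector obtained by applying $\Lambda^T$ is far from $w^*$. They reconstruct from the dual solution instead, which requires reading the original data again. This approach has been developed for sparse primal solutions under conditions on the data matrix [21], for sparse dual solutions [19], and for non-smooth losses [12]. Pilanci and Wainwright [16] sketch the dual problem in a dimension that grows with the number of support vectors.

The results closest to ours reconstruct from the compressed data alone. Zhang, Yang, Jin and Zhou [22] need a smooth loss and assume that both the primal and the dual solution are sparse or nearly so. Their dimension is the product of the two sparsities, a logarithm and the inverse squared error. Tai et al. [18] also need a smooth loss, and recover every weight up to $\varepsilon\|w^*\|_1$ in dimension $O(\varepsilon^{-4}\log^3m)$. Kasiviswanathan and Rudelson [10] treat sparse linear regression from compressed features under a stable rank condition. We know of no earlier bound for the hinge loss that is additive in sparsity and accuracy, and of no earlier lower bound for this problem that allows arbitrary reconstructions.

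Several of our tools are borrowed. The dual representation of $w^*$ is used to control its compression in [2]. Lemma 3 rests on approximate matrix multiplication in terms of stable rank [5, 11], and Lemma 4 is a relative of the low $M^*$-estimate [14]. The cone and block arguments of Section 4 come from Candès, Romberg and Tao [3]. That small noise can save a logarithm in sparse recovery appears in [6]. Our use of Fano's inequality and Gaussian channels follows Price and Woodruff [17]. Indistinguishable Gaussian mixtures are a standard device for non-smooth functionals [1], and laws whose characteristic functions agree on an interval are classical [7].

## 2 Compression

In Sections 2 to 4 the entries of $\Lambda$ are independent $\mathcal N(0,1/\ell)$ variables. The compressed machine minimizes

$$\bar F(z)=L(\bar\Phi z,y)+c\|z\|^2$$

over $z\in\mathbb R^\ell$, and $\bar w$ denotes its minimizer. We first explain why $\Lambda^T\bar w$ cannot serve as a reconstruction, however it is scaled.

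**Proposition 1.** *Let $c=1/4$, and let $\Phi_i=e_1$ and $y_i=1$ for all $i$. Then $w^*=e_1$ and $F^*=1/4$. With probability at least $1-4\ell/m$, every $w$ in the row space of $\Lambda$ has $F(w)\ge3/4$.*

*Proof.* The function $(1-x)_++x^2/4$ is minimized at $x=1$. Let $p$ be the length of the projection of $e_1$ onto the row space. Every $w$ in that space satisfies $F(w)\ge1-p\|w\|+\|w\|^2/4\ge1-p^2$. Since $\mathbb E p^2\le\ell/m$, Markov's inequality gives the claim. □

On this instance, with $\delta=0.1$ and $\ell=O(\log m)$, Theorem 5 of [8] would give $F(\Lambda^T\bar w)\le(1+\delta)^2(F^*+\delta)<1/2$. The error is one of scaling: Lemmas 1 and 2 of [8] need entries of variance $1/\ell$, whereas Lemma 4 there needs variance $1/m$.

Let $A$ be the matrix with rows $y_i\Phi_i/\sqrt n$, so that $\|A\|_F\le R$, and let $E=\Lambda^T\Lambda-I$. The hinge loss is 1-Lipschitz, so Cauchy–Schwarz gives

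$$|L(\Phi w,y)-L(\Phi w',y)|\le\|A(w-w')\|.$$

Since $\bar\Phi\Lambda w=\Phi(w+Ew)$, it follows that

$$|\bar F(\Lambda w)-F(w)|\le D(w):=\|AEw\|+c\,|w^TEw| .\tag{4}$$

We use two known facts about Gaussian matrices. The first is the covariance bound of Koltchinskii and Lounici [11, Corollary 2], applied to the covariance $MM^T$. For a fixed matrix $M$ with $m$ columns and $1\le t\le\ell$, with probability at least $1-e^{-t}$,

$$\|MEM^T\|\le C\left(\frac{\|M\|\,\|M\|_F}{\sqrt\ell}+\frac{\|M\|_F^2}{\ell}+\|M\|^2\sqrt{\frac t\ell}\right).\tag{5}$$

The second is due to Chen and Dongarra [4], see [9, Proposition A.3]. A standard Gaussian $\ell\times d$ matrix $G$ with $2\le d\le\ell$ satisfies $P[\sigma_{\min}(G)\le x]\le(e\sqrt\ell\,x/p)^p$, where $p=\ell-d+1$. Consequently, if $\ell\ge4$, $Q\ge2e$ and $U$ is a fixed subspace of dimension at most $\ell/2$, then

$$P\big[\,\|x\|\le Q\|\Lambda x\|\text{ for all }x\in U\,\big]\ge1-(2e/Q)^{\ell/2}.\tag{6}$$

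## 3 Reconstruction

Preserving the objective to accuracy $\delta$ on all sparse vectors leads to the product $k/\delta^2$. We preserve it only on the ellipsoid

$$K=\{A^Tb/(2c):\ b\in\mathbb R^n,\ \|b\|\le1\}.$$

Sparsity is then needed only to return from $\mathbb R^\ell$ to $\mathbb R^m$, and this step tolerates a large distortion. Although $K$ is unknown after compression, its image $\Lambda K$ is determined by $\bar\Phi$ and $y$. Let $B$ be the ball of radius $R/(2c)$ around the origin, and assume $1\le t\le\ell$ throughout.

**Lemma 2.** *We have $w^*\in K\subseteq B$, and $F$ is $2R$-Lipschitz on $B$.*

*Proof.* A vector $w$ is optimal if and only if $0\in\partial F(w)$, that is,

$$2cw=\frac1n\sum_i\alpha_iy_i\Phi_i\tag{7}$$

for some $\alpha\in[0,1]^n$ with $\alpha_i=1$ where $y_i\langle\Phi_i,w\rangle<1$ and $\alpha_i=0$ where $y_i\langle\Phi_i,w\rangle>1$. Taking $b=\alpha/\sqrt n$ shows $w^*\in K$. The inclusion follows from $\|A\|\le R$. The loss and the regularizer are each $R$-Lipschitz on $B$. □

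**Lemma 3.** *With probability at least $1-e^{-t}$, every $u\in K$ satisfies*

$$|\bar F(\Lambda u)-F(u)|\le C\kappa\sqrt{t/\ell}.$$

*Proof.* For $u\in K$ we have $D(u)\le(\frac1{2c}+\frac1{4c})\|AEA^T\|$. By (5), $\|AEA^T\|\le CR^2\sqrt{t/\ell}$. Now use (4). □

The next lemma says that a sparse vector whose compression is close to that of a point of $K$ is itself close to this point. We set

$$Q=2e^{3+2k/\ell}.$$

**Lemma 4.** *Let $\ell\ge4s$. With probability at least $1-2e^{-t}$, all $s$-sparse $w$ and all $u\in K$ satisfy*

$$\|w-u\|\le Q\left(\|\Lambda(w-u)\|+\frac{CR}{c\sqrt\ell}\right).$$

*Proof.* Let $r=\lfloor\ell/4\rfloor$, and let $V$ be the span of the $r$ leading right singular vectors of $A$, or $\mathbb R^m$ if $r\ge m$. Let $P$ be the orthogonal projection onto $V^\perp$. Then $\|AP\|_F\le R$ and $\|AP\|^2\le R^2/(r+1)\le4R^2/\ell$. By (5) with $M=AP$, with probability at least $1-e^{-t}$,

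$$\|\Lambda PA^T\|^2\le\|AP\|^2+\|APEPA^T\|\le CR^2/\ell .$$

Hence $\|Pu\|$ and $\|\Lambda Pu\|$ are at most $CR/(c\sqrt\ell)$ for every $u\in K$.

For a set $S$ of $s$ coordinates, the space $\mathbb R^S+V$ has dimension at most $\ell/2$. The event in (6) fails for it with probability at most $e^{-\ell-k}$. There are $\binom ms\le e^k$ such sets, so the event holds for all of them with probability at least $1-e^{-t}$. The vector $w-u+Pu$ lies in one of these spaces. Therefore

$$\|w-u\|\le\|w-u+Pu\|+\|Pu\|\le Q\|\Lambda(w-u)\|+Q\|\Lambda Pu\|+\|Pu\| ,$$

which gives the claim. □

We can now define the reconstruction. Let $(\hat w,\hat z)$ minimize

$$J(w,z)=\bar F(z)+2RQ\,\|\Lambda w-z\|\qquad\text{over all $s$-sparse }w\in B\text{ and all }z\in\Lambda K.\tag{8}$$

This problem involves only the stored data. For each support of $w$ it is a convex program over a compact set.

**Theorem 5.** *Let $\ell\ge4s$ and $1\le t\le\ell$, and let $w_s$ be obtained from $w^*$ by keeping its $s$ entries of largest absolute value. With probability at least $1-4e^{-t}$, the $s$-sparse vector $\hat w$ satisfies*

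$$F(\hat w)\le F^*+C\kappa\,\frac{\sqrt t+e^{2k/\ell}}{\sqrt\ell}+Ce^{2k/\ell}R\,\|w^*-w_s\| .\tag{9}$$

*In particular, if $w^*$ is $s$-sparse, then $\hat w$ is a $\delta$-solution with this probability whenever*

$$\ell\ge C'\left(s+\frac{t\kappa^2}{\delta^2}+\frac{k}{\log(2+k\delta^2/\kappa^2)}\right),$$

*where $C'$ is an absolute constant.*

*Proof.* Assume the conclusions of Lemmas 3 and 4. Assume also that $\|\Lambda(w^*-w_s)\|\le C\|w^*-w_s\|$, which holds with probability at least $1-e^{-t}$ by (5). Choose $\hat u\in K$ with $\Lambda\hat u=\hat z$. Lemmas 2, 3 and 4 give

$$F(\hat w)\le F(\hat u)+2R\|\hat w-\hat u\|\le J(\hat w,\hat z)+C\kappa\sqrt{t/\ell}+CQ\kappa/\sqrt\ell .$$

By Lemma 2, the pair $(w_s,\Lambda w^*)$ is feasible in (8). Using Lemma 3 once more,

$$J(\hat w,\hat z)\le J(w_s,\Lambda w^*)\le F^*+C\kappa\sqrt{t/\ell}+CQR\,\|w^*-w_s\| .$$

Together these inequalities prove (9).

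For the second claim, put $x=k\delta^2/\kappa^2$. If $C'\ge8$, then $e^{2k/\ell}\le(2+x)^{1/4}$. Since $\log(2+x)\le\sqrt{2+x}$, we also have

$$\frac{\ell\delta^2}{\kappa^2}\ge C'\left(1+\frac{x}{\log(2+x)}\right)\ge\frac{C'}2\sqrt{2+x}.$$

Thus $\kappa e^{2k/\ell}/\sqrt\ell\le\delta\sqrt{2/C'}$. Moreover, $\kappa\sqrt{t/\ell}\le\delta/\sqrt{C'}$. For large $C'$ the error in (9) is at most $\delta$. □

The theorem is stable under small violations of sparsity. Once $\ell\ge C'(k+t\kappa^2/\delta^2)$, it gives $F(\hat w)\le F^*+\delta+CR\|w^*-w_s\|$ for every instance. By rotation invariance, it also applies to sparsity in any fixed orthonormal basis that is known to the reconstruction.

## 4 Convex Reconstruction

To avoid the search over supports, we first solve the compressed machine. Then, for a tolerance $\tau>0$, we compute

$$\tilde w\in\operatorname{argmin}\big\{\|w\|_1:\ \bar F(\Lambda w)\le\bar F(\bar w)+\tau\big\}.\tag{10}$$

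Both steps are second-order cone programs of polynomial size. For the analysis, let $v$ minimize $F$ among the $s$-sparse vectors, and let $\Gamma=F(v)-F^*$. Thus $\Gamma=0$ exactly when $w^*$ is $s$-sparse. We set

$$\sigma=C_1\sqrt{\kappa t/\ell},\qquad\rho=C_2\sqrt{(k+t)/\ell},$$

with sufficiently large absolute constants $C_1$ and $C_2$.

**Lemma 6.** *With probability at least $1-2e^{-t}$, we have $D(v)\le\sigma$ and $|\bar F(\bar w)-F^*|\le\sigma$.*

*Proof.* Let $w\in\{v,w^*\}$. Then $c\|w\|^2\le F(w)\le F(0)=1$. Stack the row $\sqrt c\,w^T$ on top of $A/R$ to obtain a matrix $M$ with $\|M\|_F^2\le2$. Both $c\,w^TEw$ and $\sqrt c\,AEw/R$ are blocks of $MEM^T$. Hence (5) gives $D(w)\le(1+\sqrt\kappa)\|MEM^T\|\le\sigma$.

In particular, $\bar F(\bar w)\le\bar F(\Lambda w^*)\le F^*+\sigma$. For the other direction, $-2cw^*$ is a subgradient of $w\mapsto L(\Phi w,y)$ at $w^*$. So every $z\in\mathbb R^\ell$ satisfies

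$$\begin{aligned}\bar F(z)&\ge L(\Phi w^*,y)-2c\langle w^*,\Lambda^Tz-w^*\rangle+c\|z\|^2\\&=F^*-c\,(w^*)^TEw^*+c\|z-\Lambda w^*\|^2\ \ge\ F^*-\sigma .\qquad\square\end{aligned}$$

Let $H=\{h\in\mathbb R^m:\|h\|_1\le2\sqrt s\,\|h\|\}$. This cone contains all $s$-sparse vectors.

**Lemma 7.** *Let $\ell\ge2k+t$. With probability at least $1-e^{-t}$, all $g,h\in H$ satisfy*

$$|g^TEh|\le\rho\|g\|\|h\|\qquad\text{and}\qquad\|AEh\|\le\rho R\|h\|.$$

*Proof.* Let $S$ be a union of two sets of $s$ coordinates. Stack the rows $e_j^T$, $j\in S$, on top of $A/R$. The resulting matrix has $\|M\|^2\le2$ and $\|M\|_F^2\le3k$. Apply (5) with $2k+t$ in place of $t$, and take a union bound over the at most $e^{2k}$ sets $S$. This proves both inequalities for $s$-sparse $g$ and $h$, with $\rho/9$ in place of $\rho$.

Split a general $h\in H$ into blocks $h_0,h_1,\dots$ of at most $s$ entries, in order of decreasing absolute value. Then $\|h_{i+1}\|\le\|h_i\|_1/\sqrt s$, so $\sum_i\|h_i\|\le\|h\|+\|h\|_1/\sqrt s\le3\|h\|$. Split $g$ in the same way and use the triangle inequality. □

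We will apply Lemma 7 to the difference $\tilde w-v$, which is short by strong convexity. This is where the saving over $k/\delta^2$ comes from.

**Theorem 8.** *There is an absolute constant $C'$ such that the following holds for $t\ge1$. If $\ell\ge C'(k+t)$ and $\tau\ge\Gamma+2\sigma$, then with probability at least $1-3e^{-t}$,*

$$F(\tilde w)\le F^*+3\tau+7\rho\sqrt{\kappa\tau}.$$

*In particular, $\tilde w$ is a $\delta$-solution with this probability in each of the following cases:*

*(a) $w^*$ is $s$-sparse, $\tau=2\sigma$, and $\ell\ge C'\big(k+t\kappa/\delta^2+t^{1/3}\kappa k^{2/3}/\delta^{4/3}\big)$;*

*(b) $\Gamma\le\delta/8$, $\tau=\delta/4$, and $\ell\ge C'\big(\kappa k/\delta+t\kappa/\delta^2\big)$.*

*Proof.* Choose $C'$ so that $\rho\le1/9$, and assume the conclusions of Lemmas 6 and 7. Then

$$\bar F(\Lambda v)\le F^*+\Gamma+\sigma\le\bar F(\bar w)+\tau,$$

so $v$ is feasible in (10). Let $h=\tilde w-v$, and let $S$ be the support of $v$. From $\|\tilde w\|_1\le\|v\|_1$ we get $\|h_{S^c}\|_1\le\|h_S\|_1$, and hence $h\in H$.

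By strong convexity, $\bar F(z)\ge\bar F(\bar w)+c\|z-\bar w\|^2$. Both $\Lambda v$ and $\Lambda\tilde w$ therefore lie within $\sqrt{\tau/c}$ of $\bar w$, and

$$c\|h\|^2\le\frac{c\|\Lambda h\|^2}{1-\rho}\le\frac92\tau .$$

Using Lemma 7 and $c\|v\|^2\le1\le\kappa$, we obtain

$$D(\tilde w)\le D(v)+\rho R\|h\|+2\rho c\|v\|\|h\|+\rho c\|h\|^2\le\sigma+7\rho\sqrt{\kappa\tau}+\tau/2 .$$

The first claim follows because $F(\tilde w)\le F^*+\sigma+\tau+D(\tilde w)$ and $2\sigma\le\tau$.

In case (a), the second term in the bound on $\ell$ ensures $3\tau\le\delta/2$. Also $\rho^2\kappa\tau\le C(k+t)\,t^{1/2}(\kappa/\ell)^{3/2}$, so the last two terms ensure $7\rho\sqrt{\kappa\tau}\le\delta/2$. In case (b), the bound on $\ell$ ensures $2\sigma\le\delta/8$ and $7\rho\sqrt{\kappa\tau}\le\delta/4$. □

## 5 Lower Bounds

Now $\Lambda$ may have any distribution, and the reconstruction may be any randomized measurable map. Both may depend on $n,m,s,c$ and $\delta$. We normalize $R=1$, so $c=1/\kappa$. A scheme *solves* a class if, for every $n$, it returns a $\delta$-solution with probability at least $0.9$ on each instance of the class whose mean squared length is at most 1.

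Throughout this section we assume

$$s\ge2,\qquad\kappa\ge\kappa_0,\qquad\delta\le\delta_0,\qquad m\ge(s\kappa/\delta)^{10},\tag{11}$$

where $\kappa_0$ and $\delta_0$ are absolute constants. We write $o(1)$ for quantities that can be made arbitrarily small by the choice of these constants. All the bounds to be proved are below $m^{1/4}$, so we may assume $1\le\ell\le m^{1/4}$.

Each proof constructs a random instance with all labels equal to 1, together with a *good event* of probability at least $0.9$ on which the instance belongs to the class. By averaging, we can fix $\Lambda$ and a deterministic reconstruction such that, with probability at least $0.8$, the good event occurs and the output is a $\delta$-solution. We may also assume that $\Lambda$ has $\ell$ orthonormal rows, because enlarging the row space or changing its basis loses no information.

A *random $r$-sparse sign vector* in $\mathbb R^d$ is chosen uniformly among the vectors with $r$ entries $\pm1/\sqrt r$ and zeros elsewhere. Its covariance is $I/d$.

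**Lemma 9.** *Let $h$ be a random $r$-sparse sign vector in $\mathbb R^d$, where $r\in\{s-1,s\}$ and $d\in\{m-1,m\}$. Suppose that a function $v$ of a random variable $Y$ satisfies $\|v\|\le1$ and $P[\langle v,h\rangle\ge1/32]\ge1/2$. Then the mutual information $I(h;Y)$ is $\Omega(k)$.*

*Proof.* First fix $v$, and let $T=\{i:|v_i|>1/(64\sqrt r)\}$. Then $|T|\le4096r$, and the coordinates outside $T$ contribute at most $1/64$ to $\langle v,h\rangle$. By Cauchy–Schwarz, $\langle v,h\rangle\ge1/32$ forces at least $r'=\lceil r/4096\rceil$ support elements of $h$ into $T$. This has probability at most

$$\binom r{r'}\left(\frac{|T|}d\right)^{r'}\le p:=\left(\frac{Cr}d\right)^{r'}=e^{-\Omega(k)}.$$

So the event has probability at most $p$ under the product of the laws of $h$ and $Y$, and at least $1/2$ under their joint law. The data processing inequality gives $I(h;Y)\ge\frac12\log(1/p)-\log2$. □

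Adding noise to the data usually makes $w^*$ dense. In the next instance the noise cancels exactly in (7), with weights that the reconstruction does not know.

**Lemma 10.** *A scheme that solves all instances with $s$-sparse optimum has $\ell=\Omega(k/\log k)$.*

*Proof.* Let $h$ be a random $s$-sparse sign vector in $\mathbb R^m$. Given $h$, draw independent vectors $z_1,\dots,z_\ell\sim\mathcal N(0,(I-hh^T)/m)$. Independently, draw $p$ uniformly from $[0,1/\ell]^\ell$. With $\gamma=2\sqrt c$, put

$$a_0=\gamma\Big(h-\sum_jp_jz_j\Big),\qquad a_j=a_0+\gamma z_j\quad(1\le j\le\ell).$$

The $n=2\ell$ feature vectors are $a_1,\dots,a_\ell$ and $\ell$ copies of $a_0$. Each has expected squared length at most $3\gamma^2=o(1)$. The good event is that their mean squared length is at most 1.

Every feature vector has inner product 1 with $h/\gamma$. Give $a_j$ the weight $\alpha_j=\ell p_j$, and give each copy of $a_0$ the weight $1-\sum_jp_j$. The right side of (7) is then $\gamma h/2=2ch/\gamma$. Hence $w^*=h/\gamma$. By strong convexity, a $\delta$-solution $w$ has $\|\gamma w-h\|^2\le4\delta$, and thus $\langle w/\|w\|,h\rangle\ge1/2$.

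The compressed data are a function of

$$G=\sqrt m\,\Lambda[z_1,\dots,z_\ell]\qquad\text{and}\qquad Y=\sqrt m\,\Lambda h-Gp .$$

Given $h$, the columns of $G$ are independent with law $\mathcal N(0,I-\Lambda h(\Lambda h)^T)$. For $0\le x<1$, the density of $\mathcal N(0,1)$ is at least $\sqrt{1-x}$ times that of $\mathcal N(0,1-x)$, so these two laws are within total variation distance $x$. Replacing $G$ by a standard Gaussian matrix independent of $(h,p)$ therefore changes the law of $(h,p,G)$ by at most $\ell\,\mathbb E\|\Lambda h\|^2=\ell^2/m=o(1)$.

After this replacement, Lemma 9 gives $I(h;Y\mid G)=I(h;G,Y)=\Omega(k)$. On the other hand, $\mathbb E\|Y\|^2\le2\ell$, so the differential entropy of $Y$ is at most $\frac\ell2\log(4\pi e)$. Its entropy given $(h,G)$ is $\mathbb E\log|\det G|-\ell\log\ell$. The variable $|\det G|$ is distributed as a product of variables $\chi_1,\dots,\chi_\ell$, and $\mathbb E\log\chi_j\ge\mathbb E\log\chi_1>-1$. Hence $I(h;Y\mid G)\le\ell(\log\ell+3)$, and the claim follows. □

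For the dependence on $\delta$ we need two discrete laws that become almost identical under Gaussian noise.

**Lemma 11.** *There are laws $\nu_0$ on $\mathbb Z$ and $\nu_1$ on $\mathbb Z+\frac12$, both of finite variance, such that for all $\omega\ge1$ the total variation distance between $\nu_0*\mathcal N(0,\omega^2)$ and $\nu_1*\mathcal N(0,\omega^2)$ is at most $Ce^{-\omega^2}$.*

*Proof.* Let $f$ be the probability density proportional to $(\sin(\pi x/4)/x)^4$. Its characteristic function $\hat f$ is continuous and vanishes outside $(-\pi,\pi)$. Let $\nu_b$ give mass $f(x)$ to each $x\in\mathbb Z+b/2$. By Poisson summation, for $|\theta|\le\pi$,

$$\sum_{x\in\mathbb Z+b/2}f(x)e^{i\theta x}=\sum_{j\in\mathbb Z}(-1)^{bj}\hat f(\theta+2\pi j)=\hat f(\theta).$$

So $\nu_0$ and $\nu_1$ are probability laws whose characteristic functions agree on $[-\pi,\pi]$. Their variances are finite because $f(x)=O(x^{-4})$.

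By Fourier inversion, the densities of the two convolutions differ everywhere by at most $\frac2\pi\int_\pi^\infty e^{-\omega^2\theta^2/2}d\theta\le e^{-4\omega^2}$. Each convolution has mass at most $C\omega^2/T^2$ outside $[-T,T]$. Taking $T=e^{\omega^2}$ proves the lemma. □

**Lemma 12.** *A scheme that solves all instances with 1-sparse optimum has $\ell=\Omega\big(\kappa/(\delta^2\log(\kappa/\delta))\big)$.*

*Proof.* Fix an absolute constant $q\in(1/2,1)$ that is not a value of the distribution function of $\nu_0$ or of $\nu_1$. For $b\in\{0,1\}$ there is an atom $x_b$ of $\nu_b$, of mass $p_b$, such that

$$\nu_b\big((-\infty,x_b)\big)<q<\nu_b\big((-\infty,x_b]\big).$$

Note that $|x_0-x_1|\ge1/2$.

*The instance.* We use only the first $d=200\ell$ coordinates, and regard $\Lambda$ as an $\ell\times d$ matrix with orthonormal rows. Put $\gamma^2=2c/q$, $\zeta^2=1/(100d)$ and $\eta=20\delta/\mu$, where the absolute constant $\mu$ is fixed below. Choose $j\in\{1,\dots,d\}$ and $b\in\{0,1\}$ uniformly. Then draw $n=\lceil C(\kappa+\ell)\rceil$ vectors

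$$\Phi_i=\gamma(1+\eta\xi_i)e_j+z_i,\qquad\xi_i\sim\nu_b,\quad z_i\sim\mathcal N\big(0,\zeta^2(I-e_je_j^T)\big),$$

with all $\xi_i$ and $z_i$ independent. Since $\mathbb E\|\Phi_i\|^2\le0.01+o(1)$, the mean squared length is at most 1 with probability at least $0.98$.

*The optimum is sparse.* Condition on $j$ and $b$, and let $w_b=e_j/(\gamma(1+\eta x_b))$. The directional derivative of $F$ at $w_b$ is

$$F'(w_b;v)=2c\langle w_b,v\rangle+\frac1n\sum_i\Big(-\langle\Phi_i,v\rangle\mathbf 1_{\xi_i<x_b}+\big(-\langle\Phi_i,v\rangle\big)_+\mathbf 1_{\xi_i=x_b}\Big).$$

Define $\alpha$ by

$$p_b\,\alpha\,(1+\eta x_b)=\frac q{1+\eta x_b}-\mathbb E\big[(1+\eta\xi_1)\mathbf 1_{\xi_1<x_b}\big].$$

By the choice of $x_b$, the number $\alpha$ converges to a point of $(0,1)$ as $\eta\to0$. With $Z=\gamma(1+\eta x_b)v_j+\langle z_1,v\rangle$, we have

$$\mathbb E F'(w_b;v)=p_b\,\mathbb E\big[(-Z)_++\alpha Z\big]\ge p_b\min\{\alpha,1-\alpha\}\,\mathbb E|Z| .$$

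Write $v'=v-v_je_j$. Then $\mathbb E|Z|\ge\max\{|\mathbb E Z|,\sqrt{2/\pi}\,\zeta\|v'\|\}$. So there are absolute constants $\mu,\eta_0>0$ such that $\eta\le\eta_0$ implies $1/2\le1+\eta x_b\le2$ and

$$\mathbb E F'(w_b;v)\ge2\mu\big(\gamma|v_j|+\zeta\|v'\|\big).$$

This fixes $\mu$. We take $\delta_0$ small enough that $\eta\le\eta_0$.

Given $\xi_i$, the $i$-th summand of $F'$ is a 1-Lipschitz function of $\langle\Phi_i,v\rangle$ that vanishes at zero. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12], with independent random signs $\varepsilon_i$, give

$$\mathbb E\sup_{\|v\|\le1}\big|F'(w_b;v)-\mathbb E F'(w_b;v)\big|\le4\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i\Phi_i\Big\|\le\frac4{\sqrt n}.$$

If the constant in $n$ is large, the supremum is at most $\mu\min\{\gamma,\zeta\}$ with probability at least $0.99$. Together with the bound on the lengths, this is our good event. On it, convexity yields

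$$F(w_b+v)-F(w_b)\ge\mu\big(\gamma|v_j|+\zeta\|v'\|\big)\qquad\text{for all }v\in\mathbb R^d.$$

Using the remaining $m-d$ coordinates can only increase $F$. Thus $w^*=w_b$, and the $j$-th entry of any $\delta$-solution is within $\delta/(\mu\gamma)$ of that of $w_b$. The $j$-th entries of $w_0$ and $w_1$ differ by at least $\eta/(8\gamma)>2\delta/(\mu\gamma)$. Hence $j$ and the compressed data determine $b$ with probability at least $0.8$.

*The compressed data hide $b$.* Let $\lambda=\Lambda e_j$. Since $\mathbb E\|\lambda\|^2=1/200$, we have $\|\lambda\|^2\le1/2$ for at least 99% of the indices $j$. Fix such an index. If $\lambda=0$, the compressed data do not depend on $b$.

Otherwise, the part of $\Lambda\Phi_i$ orthogonal to $\lambda$ is independent of $b$ and of the part along $\lambda$. After an affine rescaling, the part along $\lambda$ has law $\nu_b*\mathcal N(0,\omega^2)$, where

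$$\omega^2=\frac{\zeta^2(1-\|\lambda\|^2)}{\gamma^2\eta^2\|\lambda\|^2}\ge\frac{\zeta^2}{\gamma^2\eta^2}=\Omega\Big(\frac\kappa{\delta^2\ell}\Big).$$

Suppose that $\ell$ is below a sufficiently small multiple of $\kappa/(\delta^2\log(\kappa/\delta))$. Then $\omega^2\ge3\log(\kappa/\delta)$ and $n=O(\kappa^2/\delta^2)$. By Lemma 11, the laws of the compressed data for $b=0$ and $b=1$ are at distance at most $Cne^{-\omega^2}=o(1)$. So $b$ can be guessed with probability at most $0.51+o(1)$, a contradiction. □

If a sparse vector is only required to be nearly optimal, three feature vectors already force a larger dimension.

**Lemma 13.** *A scheme that solves all instances with $\Gamma\le\delta/8$ has $\ell=\Omega(\kappa k/\delta+\kappa/\delta^2)$.*

*Proof.* Put $\theta=27\delta$, $\gamma^2=12c$ and $\beta^2=32c\theta^2/\delta=\Theta(\delta/\kappa)$. Choose $j\in\{1,\dots,m\}$ and $b\in\{-1,1\}$ uniformly. In the space $e_j^\perp$, of dimension $d=m-1$, draw a random $(s-1)$-sparse sign vector $h$ and an independent $z\sim\mathcal N(0,I/d)$. Let $g=\beta h+z/10$. The three feature vectors are

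$$\gamma e_j\qquad\text{and}\qquad\gamma e_j\pm(g-b\theta\gamma e_j).$$

Write $w=(x/\gamma)e_j+w'$ with $w'\perp e_j$, and let $u=\langle g,w'\rangle-b\theta x$. Then

$$F(w)=\Big[\tfrac13(1-x)_++\tfrac{x^2}{12}\Big]+\Big[\tfrac13(1-x-u)_++\tfrac13(1-x+u)_+\Big]+c\|w'\|^2 .$$

The first bracket is at least $\frac1{12}+\frac16|x-1|$. The second is at least $\frac13(|u|-|x-1|)_+\ge\frac1{12}(|u|-|x-1|)$. Since $|\langle g,w'\rangle-b\theta|\le|u|+|x-1|$, we get

$$F(w)\ge\tfrac1{12}+\tfrac1{12}\big|\langle g,w'\rangle-b\theta\big|+c\|w'\|^2,\tag{12}$$

with equality if $x=1$ and $\langle g,w'\rangle=b\theta$.

The good event is that the mean squared length is at most 1 and $\langle g,h\rangle\ge\beta/2$. By the inequalities of Markov and Chebyshev, it has probability at least $0.99-o(1)$. On this event, the $s$-sparse vector $e_j/\gamma+b\theta h/\langle g,h\rangle$ has value at most $\frac1{12}+4c\theta^2/\beta^2=\frac1{12}+\frac\delta8$. So $\Gamma\le\delta/8$ by (12).

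Now let $w$ be the output, and let $v=w'/\|w'\|$, with $v=0$ if $w'=0$. If the good event occurs and $w$ is a $\delta$-solution, then (12) gives $b\langle g,w'\rangle\ge\theta/2$ and $c\|w'\|^2\le2\delta$. Hence $b\langle g,v\rangle\ge\beta/16$.

Given $j$, $b$ and $h$, the vector $v$ depends only on the projection of $z$ onto a subspace of dimension at most $\ell$. The rest of $z$ is independent of that projection, so $\mathbb E\langle z,v\rangle^2\le(\ell+1)/d=o(\beta^2)$. It follows that

$$P\big[\,b\langle h,v\rangle\ge1/32\,\big]\ge3/4.\tag{13}$$

We use (13) twice. First, fix $j$ and $b$ for which it holds conditionally. The output is a function of $Y=Pg$ for some $\ell\times d$ matrix $P$ with orthonormal rows. The covariance of $Y$ is $(\beta^2+0.01)I/d$, and given $h$ it is Gaussian with covariance $0.01\,I/d$. Thus $I(h;Y)\le\frac\ell2\log(1+100\beta^2)\le50\ell\beta^2$. Lemma 9 gives $\ell=\Omega(\kappa k/\delta)$.

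Second, (13) shows that $b$ can be guessed with probability at least $3/4$ from $j$, $h$ and the compressed data. Let $\lambda=\Lambda e_j$. Given $j$ and $h$, the compressed data are determined by

$$\Lambda(z/10-b\theta\gamma e_j)\sim\mathcal N\Big(-b\theta\gamma\lambda,\ \frac{I-\lambda\lambda^T}{100d}\Big).$$

For at least 99% of the indices $j$ we have $\|\lambda\|^2\le100\ell/m\le1/2$. For these indices, the relative entropy between the two Gaussian laws is $O(\theta^2\gamma^2\ell)=O(\delta^2\ell/\kappa)$. By Pinsker's inequality this quantity must be $\Omega(1)$, so $\ell=\Omega(\kappa/\delta^2)$. □

We can now compare the upper and lower bounds.

**Theorem 14.** *Assume (11). Let $\ell_0$ be the least dimension of a scheme that solves all instances with $s$-sparse optimum, and let $\ell_1$ be the least dimension for the instances with $\Gamma\le\delta/8$. Then*

$$\ell_0=\Omega\left(\frac k{\log k}+\frac\kappa{\delta^2\log(\kappa/\delta)}\right)\qquad\text{and}\qquad\ell_1=\Theta\left(\frac{\kappa k}\delta+\frac\kappa{\delta^2}\right).$$

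*If $k\ge(\kappa/\delta)^3$, then $\ell_0=\Theta(k/\log k)$, and (1) attains this order. In all cases, (1) exceeds $\ell_0$ by a factor of at most $O(\kappa\log(\kappa/\delta))$.*

*Proof.* The bound on $\ell_0$ combines Lemmas 10 and 12. The order of $\ell_1$ follows from Lemma 13 and Theorem 8(b) with $t=4$.

By (11) we have $0.9\,s\log m\le k\le m$, so $s=O(k/\log k)$. If $k\ge(\kappa/\delta)^3$, then $\kappa^2/\delta^2\le k^{2/3}$ and $k\delta^2/\kappa^2\ge k^{1/3}$, so (1) is $O(k/\log k)$. Otherwise $\log k\le3\log(\kappa/\delta)$. In that case the lower bound is $\Omega\big((k+\kappa/\delta^2)/\log(\kappa/\delta)\big)$, while (1) is $O(k+\kappa^2/\delta^2)$. □

For $k\le1/\delta$, the bound (2) is $O(\kappa/\delta^2)$. In this range the convex reconstruction is within a factor $O(\log(\kappa/\delta))$ of $\ell_0$, even when $\kappa$ is large.

## 6 Conclusions

A support vector machine with a sparse optimum can be solved approximately from its compressed feature vectors, in a dimension that is additive in the costs of sparsity and accuracy. If a sparse vector is only nearly optimal, the cross term $\kappa k/\delta$ is unavoidable, and convex programming attains the optimal dimension. The upper bounds use only that the loss is convex, non-negative and 1-Lipschitz with $F(0)\le1$, so they also hold for the logistic loss.

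Two questions remain open. We have not closed the gap of $O(\kappa\log(\kappa/\delta))$ for exactly sparse optima when $k<(\kappa/\delta)^3$. We also do not know whether the dimension (1) can be attained with a polynomial-time reconstruction.
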